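# Limits of Switching Privacy in Synthetic Voltage Release for Distribution Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic voltage data can be produced by drawing loads from a generator and solving AC power flow on the true grid. Campbell et al. derived a differential privacy (DP) bound for the admittance matrix from the load randomness alone, and named line switching as an application. We ask how well the best possible generator can hide switching. We consider two radial, single-phase feeders without shunts, and $k$ laterals that can be fed from either one. The loads may follow any law that does not depend on the switch states. We require only that, at one released time step, there is no generation, every lateral is loaded, line and load angles differ by at most $75^\circ$, and voltages stay above $0.9$ p.u. in every configuration. For bounded impedance ratios, we prove that $(\varepsilon,\delta)$-DP for the transfer of one lateral forces $\delta\ge 1/2-O(1/k)$ at every $\varepsilon$. It also forces $\delta\to1$ when $\varepsilon-2\log k\to-\infty$. On a benchmark network we construct generators showing that both the constant $1/2$ and the threshold $2\log k$ are exact, and that a single lateral can be hidden arbitrarily well. Finally, for a uniformly random configuration, one snapshot of voltage magnitudes reveals all but $O(\sqrt k)$ switch states in expectation, and this order is optimal.

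## I. Introduction

Utilities that share voltage data for machine learning need to protect both their customers and their networks. Campbell, Zhang, Scaglione, Kerr, Chesler and Peisert [1] proposed one mechanism for both purposes. It fits a DP model to historical loads, samples from that model, and releases the voltages that the samples produce on the true grid. Because no noise is added to the output, the released data obey the power flow equations. The privacy of the network must then come from the randomness of the loads.

### A. Line Switching as a Test of Noise-Free Privacy

The analysis in [1] treats log-normal loads, and pairs of admittance matrices that are close in Frobenius norm and have the same voltage manifold. Line switching is a stated motivation for this adjacency. A follow-up [2] covers those switching operations that satisfy similar conditions, and notes that its guarantee does not reach arbitrary topology changes. Both papers, like the earlier study of linear graph filters [3], prove upper bounds on the privacy loss of a particular input model. They leave open whether a sharper analysis or a better generator could protect ordinary reconfiguration.

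Existing identification results do not answer this question. Voltage-only methods typically use second moments and assume that injections at different buses are uncorrelated [4], [5]. The designer of a generator is free to violate that assumption. Exact measurement counts are known when currents are also observed [6], but the mechanism releases no currents. Perturbing the line parameters [7] gives up the use of the true network. Table I summarizes the closest results. We know of no earlier lower bound that holds for all load generators.

**Table I. Results on what voltages reveal about the network.**

| Work | Load law | Observed data | Conclusion |
|---|---|---|---|
| [1], [2] | Log-normal | Voltage phasors | Privacy for small, support-preserving changes |
| [5] | Uncorrelated buses | Voltage statistics | Topology recovery, linearized flow |
| [6] | Generic operating points | Voltages and currents | Admittance recovery |
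| This work | Any law obeying Assumption 1 | One snapshot of magnitudes | Lower bounds for switching, exact AC flow |

### B. Why One Switch Can Be Hidden and Many Cannot

Suppose that a lateral can be fed from either of two buses. Its voltage lies slightly below that of the bus that feeds it. The two possibilities look alike if the two buses have nearly equal voltages, and for one lateral the generator can arrange this through the other loads.

With many laterals, the balance between the two feeders depends on all the other switch states, which the generator does not know. The voltage across an open tie then behaves like a weighted sum of these states. Such a sum rarely falls in a short interval, whatever the weights are. This is the Littlewood–Offord phenomenon [8].

Our tools are classical: monotone power flow iterations [9], a contraction estimate of the kind used in [10], the Margulis–Russo formula [11], and Erdős's antichain argument [8]. Proving privacy lower bounds by reconstruction goes back to Dinur and Nissim [12].

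### C. Contributions

The lower bounds hold under Assumption 1, with constants that depend on two impedance ratios.

- **A lower bound for every generator.** Theorem 1 gives $\delta\ge1/2-O(1/k)$ at every $\varepsilon$. It also gives $\delta\ge1-O(x\log(e/x))$ when $x=e^{\varepsilon/2}/k\le1$.
- **Robustness to output noise.** Corollary 1 shows that the bound near $1/2$ persists when the voltages are perturbed, provided that with high enough probability the errors are small compared with the voltage drop caused by all $k$ laterals together.
- **Reconstruction from one snapshot.** Theorem 2 recovers all but $O(\sqrt k)$ uniformly random switch states in expectation, without knowing any load or impedance.
- **Matching constructions.** On a benchmark network, Theorem 3 shows that the optimal $\delta$ falls from $1$ to $1/2$ at $\varepsilon=2\log k$, and that the order $\sqrt k$ is optimal.

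## II. System Model

### A. Feeders and Transferable Laterals

Two radial feeders, numbered $0$ and $1$, each leave the slack bus through a single line. The slack voltage is $1$. The network is single-phase and has no shunts. Every line impedance is nonzero and has nonnegative resistance and reactance.

There are also $k$ *laterals*. Lateral $c$ is a fixed radial subnetwork, possibly a single bus, whose entry bus is also denoted by $c$. For $i\in\{0,1\}$, a *tie* of impedance $z_c^i$ joins $c$ to a non-slack *feed bus* $f_c^i$ of feeder $i$. Exactly one of the two ties is closed. The *configuration* $\sigma\in\{0,1\}^k$ records which feeder supplies each lateral.

The length of a set of lines is the sum of the moduli of their impedances. The *trunk* of feeder $i$ consists of the lines common to the paths from the slack to all the buses $f_c^i$. Let $z_T>0$ be the smaller of the two trunk lengths. Let $L$ be the greatest length of a path from the slack to an entry bus, over all configurations. Our bounds depend on the network only through $k$ and the ratios

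$$
\Lambda:=\frac{L}{z_T},\qquad \beta:=\max\Big\{1,\ \max_{c,i}\frac{|z_c^i|}{z_T}\Big\}.
$$

We have $1\le\beta\le\Lambda$, and $\beta=1$ whenever no tie is longer than a trunk.

### B. AC Power Flow

Let $s_b$ be the complex power consumed at bus $b$. Let $Z_{ab}$ be the total impedance of the lines shared by the paths from the slack to $a$ and to $b$ in configuration $\sigma$. The AC power flow equations are

$$
v_a=1-\sum_b Z_{ab}\,\overline{s_b/v_b}. \tag{1}
$$

We write $u(a):=|v_a|^2$. The *size* $m_c$ of lateral $c$ is the sum of $|s_b|$ over its buses.

### C. Injection Model

A *generator* is a probability law on load trajectories that does not depend on $\sigma$. It may depend on all line impedances. It may have any correlation across buses and time, and its power factors may be fixed or random.

**Assumption 1 (One consumption-only snapshot).** At some fixed released time step there is no generation, and almost surely the following hold.

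(i) Every load has nonnegative active and reactive parts, and $m_c>0$ for every lateral.

(ii) $\operatorname{Re}(\bar z s)\ge|z||s|/4$ for every line impedance $z$ and every load $s$. This holds if their angles differ by at most $75^\circ$.

(iii) In every configuration, the power flow solution used by the mechanism has $|v_a|\ge0.9$ at all buses.

The solution in (iii) is unique (Appendix A). No ratio between the largest and smallest loads is imposed. In the model of [1], any night-time step satisfies (i).

**Remark 1 (Other switching operations).** A branch exchange opens the line into a subtree rooted at a bus $c$ and closes a line into a bus $c'$ of that subtree. Suppose that $c'\ne c$ and that $c'$ is loaded. Voltage magnitudes fall away from the slack by (7) below, so $u(c)>u(c')$ before the exchange and $u(c)\le u(c')$ after it. Such an exchange is detected with certainty. The case $c'=c$, which we study, is the one in which a generator has a chance.

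## III. Privacy Preliminaries

### A. Threat Model

As in [1], the adversary has unlimited computation and arbitrary side information. The feed and entry buses are assumed to be among the released buses. Our attacks read only their voltage magnitudes at the time step of Assumption 1. The lower bounds therefore apply to magnitude releases as well as phasor releases.

### B. Differential Privacy and Adjacency

Two configurations are *adjacent* if they differ at one lateral. Their full admittance matrices are then within Frobenius distance $2/|z_c^0|+2/|z_c^1|$. Any notion of adjacency that contains these pairs is subject to our bounds.

**Definition 1 (DP [13]).** A release with law $P_\sigma$ is $(\varepsilon,\delta)$-DP if

$$
P_\sigma(E)\le e^\varepsilon P_{\sigma'}(E)+\delta
$$

for all adjacent $\sigma,\sigma'$ and all events $E$.

The probabilistic DP used in [1], [2] implies this condition, so the lower bounds apply to it too.

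### C. The Mechanism and Its Optimal Privacy

The mechanism draws a load trajectory from the generator, solves the power flow equations in the true configuration, and releases the voltages. This is the mechanism of [1] with an arbitrary generator. For a given network, $\delta^\star(\varepsilon)$ denotes the infimum of the $\delta$ for which some generator obeying Assumption 1 makes it $(\varepsilon,\delta)$-DP. Throughout, $\varepsilon\ge0$ and

$$
x:=e^{\varepsilon/2}/k .
$$

## IV. Privacy Analysis

We first bound the voltage drops across the ties. We then show that the drop across an open tie is rarely small and positive, and use this to distinguish adjacent configurations.

### A. Voltage Drops Across the Ties

Define $g_c^i:=u(f_c^i)-u(c)$. We write $g_c^{\rm on}$ for this quantity on the closed tie and $g_c^{\rm off}$ on the open tie.

**Proposition 1.** *Fix loads that satisfy Assumption 1.*

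*(i) If the closed tie of lateral $c$ has impedance $z$, then $\frac12|z|m_c\le g_c^{\rm on}\le\frac94|z|m_c$.*

*(ii) Moving a lateral $c'\ne c$ from the feeder that supplies $c$ to the other feeder lowers $g_c^{\rm off}$ by at least $z_Tm_{c'}$.*

*(iii) If $\sigma$ and $\sigma'$ differ only at $c$, then $g_c^{\rm off}(\sigma)+g_c^{\rm off}(\sigma')\le9Lm_c$.*

The proof is in Appendix A. It is convenient to normalize the drops as $h_c^i:=2g_c^i/|z_c^i|$. Then

$$
m_c\le h_c^{\rm on}\le5m_c, \tag{2}
$$

and the move in (ii) lowers $h_c^{\rm off}$ by at least $m_{c'}/\beta$.

### B. Anti-Concentration on the Open Tie

Fix the loads and a lateral $c$. For $y>0$ define

$$
R(y):=1+\sum_{c'\ne c}\min\{1,\ m_{c'}/y\}.
$$

This is a smoothed count of the laterals of size at least $y$. It lies between $1$ and $k$.

**Proposition 2.** *Fix loads that satisfy Assumption 1, a lateral $c$, and its state $\sigma_c$. Draw $t$ uniformly from $[0,1]$, and then draw the other states independently as Bernoulli$(t)$ variables. For every $a>0$,*

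$$
\Pr\big(h_c^{\rm off}>0\ \text{ and }\ R(h_c^{\rm off})\ge a\big)\le 4\beta/a .
$$

The proof is in Appendix B. The bound holds for each fixed load vector, so no correlation among the loads can defeat it.

### C. The Lower Bound

**Theorem 1.** *Suppose that the generator satisfies Assumption 1 and that the mechanism is $(\varepsilon,\delta)$-DP. Then*

$$
\delta\ \ge\ \frac12-\frac{5\Lambda}{k}. \tag{3}
$$

*If $x=e^{\varepsilon/2}/k\le1$, then also*

$$
\delta\ \ge\ 1-200\,\beta\,x\log(e/x). \tag{4}
$$

The proof is in Appendix C. The two bounds come from different situations. A small lateral on the feeder with the higher voltage usually sits above its other feed bus. No consumption-only load can produce this in the adjacent configuration, which gives (3). A small lateral on the feeder with the lower voltage does have a second explanation: it could be a very large load on the other feeder. Bound (4) says that a generator can make this explanation plausible for a constant fraction of the laterals only when $e^\varepsilon$ is at least of order $k^2$.

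The guarantees in [1], [2] require the perturbation to be small and to preserve the support. Theorem 1 shows that, when $k$ is large compared with $\Lambda$, no change of proof or generator can extend them to all transfers with a small $\delta$. This includes the budgets $25\le\varepsilon\le200$ used in their experiments. We have not optimized the constants, and (3) is informative only for $k>10\Lambda$.

The argument for (3) does not need exact voltages.

**Corollary 1.** *Suppose that the generator satisfies Assumption 1 and that $\sum_cm_c\ge M_0$ almost surely. Let $\tilde u$ be any $(\varepsilon,\delta)$-DP release such that, in every configuration and at every feed and entry bus $a$,*

$$
\Pr\big(|\tilde u(a)-u(a)|>\xi\big)\le\gamma .
$$

*If $\xi<z_TM_0/16$, then $\delta\ge\frac12-\frac{10\Lambda}{k}-2(1+e^\varepsilon)\gamma$.*

The proof is also in Appendix C. The error needed to hide one lateral is thus set by the total transferable load, not by the load of that lateral.

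### D. Reconstruction of the Switch States

The adversary of Theorem 1 knows all but one of the switch states. The following estimator needs none of them, and it needs no impedances.

> For each lateral, discard any feed bus whose voltage magnitude does not exceed that of the entry bus. Report the remaining feed bus with the lower magnitude, breaking ties arbitrarily.

**Theorem 2.** *Let the generator satisfy Assumption 1, and let $\sigma$ be uniform on $\{0,1\}^k$. The expected number of states that this estimator gets wrong is at most $7\beta\sqrt k$.*

The proof is in Appendix D.

## V. Tightness on a Benchmark Network

In the *benchmark network*, each feeder is a single bus joined to the slack. Each lateral is a single bus with a tie to both feeders. Every line has impedance $e^{\mathrm j\theta}$, for a fixed $\theta\in[0,\pi/2)$, and there is no generation. Thus $\beta=1$ and $\Lambda=2$.

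**Theorem 3.** *On the benchmark network, for release of the full phasors over any number of time steps, the following hold.*

*(i) For all $k$ and $\varepsilon$,*

$$
\delta^\star(\varepsilon)\le1-\frac{\min\{1,x\}}{16000}
\qquad\text{and}\qquad
\delta^\star(\varepsilon)\le\frac12+\frac{1000}{x^2}.
$$

*(ii) If $k=1$, then $\delta^\star(0)=0$.*

*(iii) If $k$ is even, there is a generator obeying Assumption 1 against which every estimator makes at least $\sqrt{k/8}$ errors in expectation when $\sigma$ is uniform.*

The proof is in Appendix E. Together with Theorem 1, it locates the optimal trade-off.

**Corollary 2.** *On the benchmark network, as $k\to\infty$,*

$$
\delta^\star(\varepsilon)\to
\begin{cases}
1 & \text{if }\ \varepsilon-2\log k\to-\infty,\\[2pt]
1/2 & \text{if }\ \varepsilon-2\log k\to+\infty.
\end{cases}
$$

*For $x\le1$, we have $x/16000\le1-\delta^\star(\varepsilon)\le200\,x\log(e/x)$.*

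The generator in part (i) occasionally gives one lateral a very large load, as a decoy. One factor of $k$ in the threshold pays for choosing that lateral. The other pays for matching its load to the unknown imbalance between the feeders. These generators are designed to test the lower bound and are not realistic load models.

**Remark 2.** All generators in Theorem 3 use the fixed power factor angle $\theta$, so their voltages are real in every configuration. Theorem 1 applies to them as well. The obstruction therefore remains when adjacent networks do not produce different voltage manifolds.

## VI. Conclusion

On the benchmark network, load randomness can hide one transfer switch arbitrarily well. Under Assumption 1 and with bounded impedance ratios, it cannot hide many. As their number $k$ grows, every generator has $\delta\ge1/2-o(1)$, and keeping $\delta$ away from $1$ requires $\varepsilon\ge2\log k-O(1)$. Both statements are sharp on the benchmark.

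A factor $\log(e/x)$ remains between our bounds on $1-\delta^\star$ below the threshold. We have not treated multi-phase lines, shunts, or releases that contain generation at every time step.

## Appendix

### A. Proof of Proposition 1

The slack voltage is fixed, so each feeder can be solved separately with the laterals it supplies. For a non-slack bus $a$, let $z_a$ be the impedance of the line from its parent $\pi(a)$. Let $\ell_a$ be the squared current magnitude on that line and $S_a$ the power it delivers to $a$. Let $D_a$ consist of $a$ and its descendants. The branch flow equations are

$$
\begin{aligned}
S_a&=\sum_{b\in D_a}s_b+\sum_{b\in D_a\setminus\{a\}}z_b\ell_b,\\
u(\pi(a))-u(a)&=2\operatorname{Re}(\bar z_aS_a)+|z_a|^2\ell_a,
\end{aligned} \tag{5}
$$

$$
\ell_a=|S_a|^2/u(a). \tag{6}
$$

On a tree, their solutions with $u>0$ correspond one-to-one to the solutions of (1) [14].

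All impedances lie in the closed first quadrant, so $\operatorname{Re}(\bar z_az_b)\ge0$. Assumption 1(ii) then gives

$$
u(\pi(a))-u(a)\ge\tfrac12|z_a|\sum_{b\in D_a}|s_b|. \tag{7}
$$

In particular, all voltage magnitudes are at most $1$.

*Step 1: Uniqueness.* Summing (7) along the path from the slack to $a$ gives

$$
\sum_b|Z_{ab}||s_b|\le2(1-u(a))\le0.38 . \tag{8}
$$

If two solutions $v,v'$ have all magnitudes at least $0.9$, then (1) and (8) give $\|v-v'\|_\infty\le(0.38/0.81)\|v-v'\|_\infty$. Hence $v=v'$.

*Step 2: Part (i).* The lower bound is (7) applied to the closed tie. The current in that tie is the sum of the lateral's load currents, so its magnitude is at most $m_c/0.9$. Therefore $g_c^{\rm on}\le2|z|m_c/0.9\le\frac94|z|m_c$.

*Step 3: Part (ii).* For any $\ell\ge0$, equations (5) define $S$ and $u$. The real and imaginary parts of $S$ are nonnegative. They are nondecreasing in $\ell$ and in the active and reactive loads, while $u$ is nonincreasing in these variables. So the right side of (6) is nondecreasing in all of them, as long as $u>0$.

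Let $(\ell^+,u^+)$ be the solution for a feeder that supplies lateral $c'$. Set the loads of $c'$ to zero, which is electrically the same as detaching it, and iterate (6) from $\ell=0$. By induction, the iterates increase, remain below $\ell^+$, and have $u\ge u^+\ge0.81$. Their limit is a solution, and by Step 1 it is the solution for the feeder without $c'$.

Attaching $c'$ therefore decreases no $\ell_a$, and hence none of the line drops in (5). On a trunk line $a$, the loads of $c'$ are added to $S_a$, so the drop increases by at least $\frac12|z_a|m_{c'}$. Thus $u$ falls by at least $\frac12z_Tm_{c'}$ at every feed bus of this feeder and at the entry bus of every other lateral it supplies.

The move in (ii) detaches $c'$ from one feeder and attaches it to the other. It raises $u(c)$ by at least $\frac12z_Tm_{c'}$ and lowers $u$ at the feed bus of the open tie by at least the same amount. This proves (ii).

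*Step 4: Part (iii).* Fix the states of the other laterals and attach $c$ to feeder $i$. Let $v^+$ be the solution, and let $v$ be the solution with the loads of $c$ set to zero. Let $\Delta$ be the maximum of $|v_a^+-v_a|$ over the entry bus $c$ and the buses outside the lateral. For such a bus $a$ and any bus $b$ in the lateral, $|Z_{ab}|\le L$. Subtracting the two instances of (1) and using (8) gives

$$
\Delta\le\frac{0.38}{0.81}\,\Delta+\frac{Lm_c}{0.9},
\qquad\text{so}\qquad \Delta\le2.1\,Lm_c .
$$

Let $U_i$ be the value of $u(f_c^i)$ when $c$ is unloaded, and let $u_i$ be the value of $u(c)$ when $c$ is loaded and supplied by feeder $i$. An unloaded entry bus has the voltage of its feed bus, so $U_i-u_i\le2\Delta\le4.2\,Lm_c$. The two open-tie drops in (iii) are $U_1-u_0$ and $U_0-u_1$. Their sum is at most $8.4\,Lm_c$. ∎

### B. Proof of Proposition 2

We may assume $a>1$. The function $R$ is continuous and nonincreasing, and it tends to $1$ at infinity. Hence $\{y>0:R(y)\ge a\}$ is either empty, in which case we are done, or an interval $(0,y]$ with $R(y)\ge a$. Let $q:=\Pr(0<h_c^{\rm off}\le y)$.

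The law of the other states is invariant under flipping all of them. So we may assume that changing the state of $c'$ from $0$ to $1$ raises $h_c^{\rm off}$ by at least $m_{c'}/\beta$. Define

$$
\varphi:=\min\Big\{1,\ \max\Big\{0,\ \frac{h_c^{\rm off}+y}{3y}\Big\}\Big\}.
$$

Let $\partial_{c'}\varphi\ge0$ be the difference between the values of $\varphi$ with the state of $c'$ set to $1$ and to $0$. At every configuration with $0<h_c^{\rm off}\le y$,

$$
\partial_{c'}\varphi\ \ge\ \frac{\min\{y,\ m_{c'}/\beta\}}{3y}\ \ge\ \frac{\min\{1,\ m_{c'}/y\}}{3\beta}.
$$

Let $\mathbb E_t$ denote expectation over independent Bernoulli$(t)$ states. Differentiating this polynomial in $t$ gives the Margulis–Russo formula $\frac{d}{dt}\mathbb E_t\varphi=\sum_{c'\ne c}\mathbb E_t\,\partial_{c'}\varphi$. Integrating over $[0,1]$ and using $0\le\varphi\le1$, we obtain

$$
1\ge q\,\frac{R(y)-1}{3\beta}.
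$$

Hence $qa\le qR(y)\le3\beta+q\le4\beta$. ∎

### C. Proofs of Theorem 1 and Corollary 1

*Step 1: Two configurations for each lateral.* Let $\sigma^{c,i}$ place lateral $c$ on feeder $i$ and all the others on feeder $1-i$. Fix the loads and put $M:=\sum_cm_c$.

The all-zero configuration is adjacent to $\sigma^{c,1}$, so Proposition 1(iii) applies to that pair. Moving the other laterals one at a time turns the all-zero configuration into $\sigma^{c,0}$. By Proposition 1(ii), this lowers $g_c^{\rm off}$ by at least $z_T(M-m_c)$. Therefore

$$
g_c^{\rm off}(\sigma^{c,0})+g_c^{\rm off}(\sigma^{c,1})
\le9Lm_c-z_T(M-m_c)\le z_T(10\Lambda m_c-M). \tag{9}
$$

*Step 2: Proof of (3).* The event $\{g_c^{1-i}\le0\}$ has probability zero when feeder $1-i$ supplies $c$, by Proposition 1(i). By DP, it has probability at most $\delta$ under $\sigma^{c,i}$.

For each load vector, at most $10\Lambda$ laterals have $m_c>M/(10\Lambda)$. For every other lateral, (9) shows that the event occurs under $\sigma^{c,i}$ for at least one $i$. Summing over $c$ and $i$ and averaging over the loads gives $2k\delta\ge k-10\Lambda$.

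*Step 3: Proof of Corollary 1.* At most $20\Lambda$ laterals have $m_c>M/(20\Lambda)$. For every other lateral, (9) gives an $i$ with $g_c^{\rm off}(\sigma^{c,i})\le-z_TM/4<-4\xi$.

Consider the event $\{\tilde u(c)-\tilde u(f_c^{1-i})>2\xi\}$. When feeder $1-i$ supplies $c$, it requires one of two errors to exceed $\xi$, so it has probability at most $2\gamma$. Under $\sigma^{c,i}$, it has probability at least $\Pr(g_c^{\rm off}<-4\xi)-2\gamma$. Applying DP and summing over $c$ and $i$ gives

$$
k-20\Lambda-4k\gamma\le2k\,(2e^\varepsilon\gamma+\delta),
$$

which is the stated bound.

*Step 4: A test for (4).* Put $J:=e^{\varepsilon/2}$ and $K:=100\beta J$. If $K>k$, the right side of (4) is negative, so assume $K\le k$.

Given $c$ and the states of the other laterals, the adversary can compute

$$
\hat R(y):=1+\sum_{c'\ne c}\min\{1,\ h_{c'}^{\rm on}/y\}
$$

from the release, without knowing $\sigma_c$. Define the event

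$$
E:=\{h_c^1\le0\}\ \cup\ \{h_c^0>0,\ h_c^1>0,\ \hat R(h_c^0)>J\hat R(h_c^1)\}.
$$

Fix the loads. Order the laterals by nonincreasing size, and let $\nu\in\{1,\dots,k\}$ be the rank of $c$. Then $R(m_c)\ge\nu$. By (2),

$$
R\le\hat R\le5R,\qquad \hat R(h_c^{\rm on})\ge R(5m_c)\ge\nu/5 .
$$

*Step 5: Error probabilities.* Draw the other states as in Proposition 2.

Suppose that $\sigma_c=0$ and $E$ fails. Then $h_c^{\rm off}>0$ and $\hat R(h_c^{\rm off})\ge\hat R(h_c^{\rm on})/J$, so $R(h_c^{\rm off})\ge\nu/(25J)$. By Proposition 2, this has probability at most $\min\{1,K/\nu\}$.

Suppose that $\sigma_c=1$ and $E$ occurs. Here $h_c^1=h_c^{\rm on}>0$, so the second part of $E$ must hold. Thus $h_c^{\rm off}>0$ and $R(h_c^{\rm off})\ge J\nu/25$. This has probability at most $100\beta/(J\nu)$. Since $R\le k$, it is impossible unless $\nu\le25/x$.

*Step 6: Proof of (4).* For each $c$ and each choice of the other states, DP gives

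$$
1-\delta\le P_{\sigma_c=0}(E\text{ fails})+J^2P_{\sigma_c=1}(E).
$$

Average this over the other states and over a uniform $c$, both independent of the loads. For each fixed load vector, the rank $\nu$ is then uniform. Hence

$$
\begin{aligned}
1-\delta&\le\frac1k\sum_{\nu=1}^k\min\Big\{1,\frac K\nu\Big\}+\frac Kk\sum_{\nu\le25/x}\frac1\nu\\
&\le\frac Kk\Big(2+\log\frac kK+\log\frac{25}x\Big)\\
&=100\beta x\Big(2+\log\frac1{4\beta x^2}\Big)\ \le\ 200\beta x\log\frac ex .
\end{aligned}
$$

∎

### D. Proof of Theorem 2

Fix the loads and a lateral $c$ of rank $\nu$. The true feed bus is never discarded. So an error at $c$ requires

$$
0<g_c^{\rm off}\le g_c^{\rm on}\le\tfrac94\beta z_Tm_c .
$$

Cover the interval $(0,\frac94\beta z_Tm_c]$ by $\lceil\frac94\beta\rceil\le\frac{13}4\beta$ half-open intervals of length $z_Tm_c$.

Condition on all states except those of the $\nu-1$ laterals ranked before $c$. By Proposition 1(ii), $g_c^{\rm off}$ is monotone in these states, in the same direction for all of them. Each flip changes it by at least $z_Tm_c$. The states that place it in any one of the intervals therefore form an antichain. By Sperner's theorem, they have probability at most

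$$
2^{-(\nu-1)}\binom{\nu-1}{\lfloor(\nu-1)/2\rfloor}\le\nu^{-1/2}.
$$

The expected number of errors is at most $\frac{13}4\beta\sum_{\nu\le k}\nu^{-1/2}\le7\beta\sqrt k$. Averaging over the loads completes the proof. ∎

### E. Proof of Theorem 3

*Step 1: Reduction to a linear map.* We use the same load $s=\lambda e^{\mathrm j\theta}p$ at every time step, where $\lambda>0$ is small. The vector $p=(p_A,p_B,p_1,\dots,p_k)$ is positive, and $A,B$ denote the buses of feeders $0,1$. We take $p$ to have a density $f$ that has bounded support and is continuous almost everywhere.

On the benchmark, $Z=e^{\mathrm j\theta}N_\sigma$, where $N_\sigma$ counts shared lines. It is the Gram matrix of a unit triangular path matrix, so $\det N_\sigma=1$. For $v=\mathbf 1-\lambda d$ with $d$ real, (1) becomes

$$
p=\operatorname{diag}(\mathbf 1-\lambda d)\,N_\sigma^{-1}d .
$$

For small $\lambda$, the implicit function theorem gives a real solution $d$ that is uniformly close to $N_\sigma p$. So Assumption 1 holds, and by uniqueness this solution is the one released.

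By change of variables, the density of $d$ converges almost everywhere to $f(N_\sigma^{-1}d)$ as $\lambda\to0$. By Scheffé's lemma it also converges in $L^1$. For an ordered pair of densities $P,Q$, the least valid $\delta$ is $1-\int\min\{P,e^\varepsilon Q\}$, which is continuous in $L^1$. Therefore

$$
1-\delta^\star(\varepsilon)\ge\min_{\sigma,\sigma'\text{ adjacent}}\int\min\{f(p),\,e^\varepsilon f(\Phi p)\}\,dp,
\qquad\Phi:=N_{\sigma'}^{-1}N_\sigma. \tag{10}
$$

Suppose that $\sigma$ places $c$ on $A$ and $\sigma'$ places it on $B$. Let $G$ be the total load on feeder $0$ minus the total load on feeder $1$, under $\sigma$. Equating $N_\sigma p$ and $N_{\sigma'}\Phi p$ shows that $\Phi$ changes only three coordinates:

$$
p_c'=p_c+G,\qquad p_A'=p_A+p_c,\qquad p_B'=p_B-p_c'. \tag{11}
$$

*Step 2: The generator for part (i).* Fix an integer $m$ with $1\le m\le k$, and fix $\eta\in(0,1]$. Choose a uniformly random set $U$ of $m$ laterals. Draw the lateral loads independently, uniform on $[1,2]$ inside $U$ and uniform on $(0,1/k)$ outside $U$. Then proceed in one of two ways.

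- With probability $1-\eta$, make an *ordinary* draw. Take $(p_A,p_B)$ uniform on $Q:=[15m,16m]\times[11m,12m]$ or on its mirror image, each with probability $1/2$.
- With probability $\eta$, make a *decoy* draw. Choose one lateral of $U$ uniformly and redraw its load uniformly on $(0,10m]$. Take $(p_A,p_B)$ uniform on $(0,20m]^2$.

This law is symmetric in $A$ and $B$, so it suffices to treat the pairs in (11).

*Step 3: Its overlap.* Consider an ordinary draw with $c\in U$ and $(p_A,p_B)\in Q$. The lateral loads sum to at most $3m$, so $0\le G\le8m$. By (11),

$$
p_c'\in(0,10m],\qquad p_A'\in[15m,18m],\qquad p_B'\in[m,12m].
$$

Thus $\Phi p$ lies in the support of the decoy draw with the same set $U$ and chosen lateral $c$.

Apart from a common factor for $U$ and the other lateral loads, the ordinary draw contributes $(1-\eta)/(2m^2)$ to $f(p)$. The decoy draw contributes $\eta/(4000m^4)$ to $f(\Phi p)$. The coordinates $(p_A,p_B,p_c)$ range over a box of volume $m^2$. Different sets $U$ give disjoint regions, and $\Pr(c\in U)=m/k$. So (10) gives

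$$
1-\delta^\star(\varepsilon)\ge\frac mk\min\Big\{\frac{1-\eta}2,\ \frac{\eta\,e^\varepsilon}{4000\,m^2}\Big\}.
$$

Taking $\eta=1/2$ and $m=\min\{k,\lfloor e^{\varepsilon/2}\rfloor\}$ gives $1-\delta^\star\ge m/(8000k)\ge\min\{1,x\}/16000$. If $x^2\ge2000$, taking $m=k$ and $\eta=2000/x^2$ gives $\delta^\star\le1/2+1000/x^2$. If $x^2<2000$, that bound is trivial. This proves (i).

*Step 4: Part (ii).* Let $k=1$ and $D:=p_A-p_B$. By (11), $\Phi$ fixes the vector $(1,1,0)$ and sends $(D,p_1)$ to $(2D+3p_1,\ D+2p_1)$. Starting from $(D,p_1)=(0,1)$, every forward iterate therefore has $p_1>0$.

Given $n$, choose $C$ so large that the points $\Phi^i(C,C,1)$, for $0\le i<n$, are all positive. Choose a small ball about $(C,C,1)$ whose images under these maps remain positive. Let $f$ be the average of the uniform laws on these $n$ images, as in Følner's construction of almost invariant measures. Then $f$ and its image under $\Phi$ are within total variation distance $1/n$. By (10), $\delta^\star(0)\le1/n$, and $n$ is arbitrary.

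*Step 5: Part (iii).* Give every bus the same small deterministic load $\lambda e^{\mathrm j\theta}$. By symmetry and uniqueness, all configurations with $k/2$ laterals on each feeder produce the same voltage vector. These configurations have total probability $2^{-k}\binom k{k/2}\ge1/\sqrt{2k}$. Conditioned on them, each state is unbiased and independent of the release, so any estimator makes $k/2$ errors in expectation. The unconditional expectation is at least $(k/2)/\sqrt{2k}=\sqrt{k/8}$. ∎
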